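\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Cb}{\overline{\mathbb{C}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\rk}{\mathrm{rk}}
\DeclareMathOperator{\codim}{codim}

\theoremstyle{definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}

\begin{document}

\title{A Short Proof of Uniqueness for Minimal Spectral Factors with Zeroes and Poles in Unmixed Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This note deals with full row-rank spectral factors of a real rational discrete-time spectrum. Baggio and Ferrante proved that a stochastically minimal factor is unique, up to a constant orthogonal left multiplier, once its poles and its zeroes are confined to two prescribed regions compatible with symplectic symmetry. Their argument rests on the decomposition of all-pass functions into factors of degree one. We give a short proof which uses a dimension count instead and quotes only the Smith--McMillan theorem. The spectrum may be rank-deficient, and it may have poles and zeroes on the unit circle or at infinity.
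\end{abstract}

\section{Introduction and problem definition}

Many questions in optimal control and in stochastic realization reduce to a spectral factorization \cite{Willems,LP}. For rational spectra in continuous time, the classical result is that of Youla \cite{Youla}. In discrete time, one is given a real rational matrix $\Phi(z)=[\Phi(1/z)]^\top$, positive semi-definite on the unit circle, and one looks for a real rational \emph{spectral factor} $W(z)$, of full row rank, with $\Phi(z)=[W(1/z)]^\top W(z)$. Let $\A_p$ and $\A_z$ be two regions, each formed by choosing one point from every pair $\{z,1/z\}$ with $|z|\neq1$. Baggio and Ferrante \cite{BF-existence} constructed a spectral factor which is analytic in $\A_p$, has a right inverse analytic in $\A_z$, and is \emph{stochastically minimal}, meaning that its McMillan degree is half that of $\Phi(z)$.

It is natural to ask whether these properties determine $W(z)$ up to a constant orthogonal left multiplier. Two such factors are related by $W_1(z)=T(z)W(z)$ with $T(z)$ all-pass, so the task is to show that $T(z)$ has no poles. If $\A_p=\A_z$, this follows from analyticity alone. Otherwise minimality has to be used: both $1$ and $1/z$ are spectral factors of $\Phi(z)=1$, analytic outside the unit circle and with inverse analytic inside it. The obstacle is that a matrix $T(z)$ may have a pole and a zero at the same point, which makes the degree of $T(z)W(z)$ hard to track.

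Uniqueness was conjectured in \cite{BF-existence} and proved in \cite[Thm.~1]{BF-uniqueness}. That proof, the only one of the general statement known to us, splits $T(z)$ into all-pass factors of degree one by a theorem of Alpay and Gohberg \cite{AG}. It then combines two lemmata on zero-pole cancellations with two different arguments by contradiction, one for $\A_p\setminus\A_z$ and one for $\A_z\setminus\A_p$. Among related results, \cite{BF-param} parametrizes all minimal spectral factors by state-space computations, and \cite{BGKV} classifies the minimal factorizations of a square biproper function by invariant subspaces of a minimal realization. For Laurent polynomial spectra whose determinant has simple roots, \cite{ESS} proves uniqueness of the polynomial factor with a given determinant, again by extracting all-pass factors one at a time.

The proof given here neither factors $T(z)$ nor counts any zeroes, and it uses no realization. It comes from the identity
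\[
W_1^*\,W_1\,W^{-R}=W^*,
\]
where $W^*(z)=[W(1/z)]^\top$ and $W^{-R}$ is a right inverse of $W$. We read it as follows: when the cascade $W_1^*W_1$ receives the input $W^{-R}$, its output is $W^*$, and the signal between its two blocks is $T=W_1W^{-R}$. In a minimal cascade, the intermediate signal is analytic wherever the input and the output are. This removes exactly the poles of $T$ that analyticity alone leaves in doubt.

The tools are classical. Proving uniqueness by showing that the all-pass quotient has no poles is the usual argument for outer factors; see \cite{Youla} and \cite[Lemma~2]{BF-existence}. Lemma~\ref{lem:degree} below is the local form of the module-theoretic description of poles \cite{KFA,CP}. Lemma~\ref{lem:cascade} is a version of the principle that minimal factorizations are free of cancellations; see \cite{VD,BGKV} and \cite[\S 9.1]{BGKR}. We prove both lemmata in full and claim no novelty for them. Our contribution is their application to the identity above.

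{\noindent\bfseries Paper structure.} \S II contains the two lemmata. The uniqueness theorem is stated and proved in \S III, and \S IV closes the note.

{\noindent\bfseries Notation.} The unit circle is $\T$, and $\Cb:=\C\cup\{\infty\}$, with $1/0=\infty$ and $1/\infty=0$. For $\A\subseteq\Cb$ we set $\A^*:=\{1/z: z\in\A\}$. The real and the complex $m\times n$ rational matrices form the sets $\R(z)^{m\times n}$ and $\C(z)^{m\times n}$, and we often omit the argument $z$. A rational matrix is \emph{analytic} at a point, or in a subset of $\Cb$, if none of its entries has a pole there. Its normal rank is $\rk(\cdot)$. For a real rational matrix $G$ we put $G^*(z):=[G(1/z)]^\top$. Thus $(GH)^*=H^*G^*$, $G^{**}=G$, and $G^*$ is analytic at $\alpha$ if and only if $G$ is analytic at $1/\alpha$. Finally, $G^{-R}$ stands for a real rational right inverse of $G$.

\section{Preliminary results}

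Let $G\in\C(z)^{m\times n}$ have normal rank $\rho$. The Smith--McMillan theorem \cite[\S 6.5]{Kailath} states that
\begin{equation}\label{eq:SM}
G=UDV,
\end{equation}
where $U$ and $V$ are square polynomial matrices with polynomial inverses, and $D$ is an $m\times n$ matrix whose only nonzero entries are $D_{ii}=\varepsilon_i/\psi_i$, $i=1,\dots,\rho$. Here $\varepsilon_i$ and $\psi_i$ are coprime monic polynomials with $\varepsilon_i\mid\varepsilon_{i+1}$ and $\psi_{i+1}\mid\psi_i$, and they are uniquely determined by $G$.

For $\alpha\in\C$, let $k_i\geq0$ be the multiplicity of $\alpha$ as a root of $\psi_i$. The degree of the pole of $G$ at $\alpha$ is $\delta_p(G;\alpha):=k_1+\dots+k_\rho$, and $\alpha$ is a zero of $G$ if it is a root of some $\varepsilon_i$. At $\alpha=\infty$, both notions are defined as those of $G(1/z)$ at $0$. The McMillan degree is the finite sum
\[
\delta_M(G):=\sum_{\alpha\in\Cb}\delta_p(G;\alpha).
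\]

\begin{Definition}
For $\alpha\in\Cb$, let $\cO_\alpha^n$ be the complex vector space of all $u\in\C(z)^{n\times1}$ that are analytic at $\alpha$. For $G\in\C(z)^{m\times n}$, let
\[
\cK_\alpha(G):=\{\,u\in\cO_\alpha^n \,:\, Gu\in\cO_\alpha^m\,\}.
\]
For a subspace $\cL\subseteq\cO_\alpha^n$, we write $\codim\cL:=\dim_\C(\cO_\alpha^n/\cL)$.
\end{Definition}

The first lemma says that $\delta_p(G;\alpha)$ is the number of linear conditions that an analytic input must meet for the output to be analytic.

\begin{Lemma}\label{lem:degree}
For all $G\in\C(z)^{m\times n}$ and $\alpha\in\Cb$, we have $\codim\cK_\alpha(G)=\delta_p(G;\alpha)$. Moreover, if $G$ is real, then $\delta_M(G^*)=\delta_M(G)$.
\end{Lemma}

\begin{proof}
Let $\alpha$ be finite. In (\ref{eq:SM}), the matrices $U^{\pm1}$ and $V^{\pm1}$ are analytic at $\alpha$, so $u\mapsto Vu$ is an automorphism of $\cO_\alpha^n$ that carries $\cK_\alpha(G)$ onto $\cK_\alpha(D)$. A vector $v\in\cO_\alpha^n$ lies in $\cK_\alpha(D)$ if and only if, for each $i\leq\rho$, the first $k_i$ Taylor coefficients of $v_i$ at $\alpha$ vanish. These are $k_1+\dots+k_\rho$ independent linear conditions.

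The substitution $z\mapsto1/z$ carries $\cO_\alpha^n$ onto $\cO_{1/\alpha}^n$ and $\cK_\alpha(G)$ onto $\cK_{1/\alpha}(G(1/z))$. This settles the case $\alpha=\infty$, and then shows that $G(z)$ and $G(1/z)$ have the same McMillan degree. Since transposition does not change the $\psi_i$, the last claim follows.
\end{proof}

The second lemma is the property of minimal cascades announced in \S I.

\begin{Lemma}\label{lem:cascade}
Let $G\in\C(z)^{m\times r}$ and $H\in\C(z)^{r\times n}$ satisfy $\delta_M(GH)=\delta_M(G)+\delta_M(H)$, and let $X\in\C(z)^{n\times q}$. If $X$ and $GHX$ are analytic at a point of $\Cb$, then so is $HX$.
\end{Lemma}

\begin{proof}
For each $\alpha\in\Cb$, put $\cL_\alpha:=\cK_\alpha(H)\cap\cK_\alpha(GH)$. This is the kernel of the linear map
\[
\cK_\alpha(H)\to\cO_\alpha^r/\cK_\alpha(G),\qquad u\mapsto Hu+\cK_\alpha(G).
\]
By Lemma~\ref{lem:degree}, the domain has codimension $\delta_p(H;\alpha)$ in $\cO_\alpha^n$ and the target has dimension $\delta_p(G;\alpha)$. Therefore
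\[
\delta_p(GH;\alpha)=\codim\cK_\alpha(GH)\leq\codim\cL_\alpha\leq\delta_p(G;\alpha)+\delta_p(H;\alpha).
\]
By hypothesis, the two ends of this chain have the same sum over $\alpha\in\Cb$, so equality holds throughout for every $\alpha$. The nested spaces $\cL_\alpha\subseteq\cK_\alpha(GH)$ then have the same finite codimension, and hence coincide. Thus $\cK_\alpha(GH)\subseteq\cK_\alpha(H)$, and it remains to apply this inclusion to the columns of $X$.
\end{proof}

\section{The main theorem}

We first recall the terminology of \cite{BF-existence,BF-uniqueness}.

\begin{Definition}[Spectrum, spectral factor]
A \emph{spectrum} is a matrix $\Phi=\Phi^*\in\R(z)^{n\times n}$ which is positive semi-definite at the points of $\T$ that are not poles. A \emph{spectral factor} of $\Phi$ is a real rational matrix $W$ with $\Phi=W^*W$. It is \emph{stochastically minimal} when $\delta_M(\Phi)=2\delta_M(W)$.
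\end{Definition}

\begin{Definition}[Unmixed regions]
We call $\A\subseteq\Cb$ \emph{unmixed-symplectic} when $\Cb\setminus\T$ is the disjoint union of $\A$ and $\A^*$, and \emph{weakly unmixed-symplectic} when $\A\cup\A^*=\Cb$ and $\A\cap\A^*=\T$.
\end{Definition}

The only property of such regions that we need is common to the two kinds:
\begin{equation}\label{eq:cover}
\text{for every }\alpha\in\Cb\setminus\T,\qquad \alpha\in\A\ \text{ or }\ 1/\alpha\in\A.
\end{equation}
For weakly unmixed-symplectic regions, the next statement is \cite[Thm.~1]{BF-uniqueness}. We also admit unmixed-symplectic regions, so that poles and zeroes on $\T$ are covered.

\begin{Theorem}\label{thm:main}
Let $\Phi\in\R(z)^{n\times n}$ be a spectrum of normal rank $r\geq1$, and let each of $\A_p$, $\A_z$ be unmixed-symplectic or weakly unmixed-symplectic. Suppose that $W,W_1\in\R(z)^{r\times n}$ have the following properties:
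\begin{enumerate}[1)]
\item $\Phi=W^*W=W_1^*W_1$;
\item $W$ and $W_1$ are analytic in $\A_p$, and they have right inverses $W^{-R}$ and $W_1^{-R}$ analytic in $\A_z$;
\item $\delta_M(\Phi)=2\delta_M(W)=2\delta_M(W_1)$.
\end{enumerate}
Then there is a constant orthogonal matrix $T\in\R^{r\times r}$ such that $W_1=TW$.
\end{Theorem}

\begin{proof}
Set $T:=W_1W^{-R}\in\R(z)^{r\times r}$. We show in turn that
\begin{enumerate}[i)]
\item $T$ is all-pass and $W_1=TW$;
\item $T$ has no poles off the unit circle;
\item $T$ has no poles on the unit circle, and is therefore constant.
\end{enumerate}

\emph{Step i).} By Property 1),
\begin{equation}\label{eq:key}
W_1^*\,T=W_1^*\,W_1\,W^{-R}=W^*\,W\,W^{-R}=W^*,
\end{equation}
that is, $T^*W_1=W$. Multiplying the last equality on the right by $W^{-R}$ and by $W_1^{-R}$ gives, respectively,
\begin{equation}\label{eq:allpass}
T^*T=I_r,\qquad T^*=WW_1^{-R}.
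\end{equation}
As $T$ is square, we also have $TT^*=I_r$, and so $W_1=TW$.

\emph{Step ii).} Fix $\alpha\in\A_z\setminus\T$, so that $W^{-R}$ is analytic at $\alpha$. By (\ref{eq:cover}), there are two cases.
\begin{itemize}
\item If $\alpha\in\A_p$, then $W_1$ is analytic at $\alpha$, and hence so is $T=W_1W^{-R}$.
\item If $1/\alpha\in\A_p$, then $W^*$ is analytic at $\alpha$. Take $G=W_1^*$, $H=W_1$ and $X=W^{-R}$. By Property 3) and Lemma~\ref{lem:degree}, $\delta_M(GH)=\delta_M(G)+\delta_M(H)$. By (\ref{eq:key}), $GHX=W^*$. Lemma~\ref{lem:cascade} now shows that $HX=T$ is analytic at $\alpha$.
\end{itemize}
The hypotheses are symmetric in $W$ and $W_1$, so $WW_1^{-R}$ is analytic at $\alpha$ too. By (\ref{eq:allpass}), this matrix is $T^*$. Thus $T$ is analytic both at $\alpha$ and at $1/\alpha$. By (\ref{eq:cover}) applied to $\A_z$, these points exhaust $\Cb\setminus\T$.

\emph{Step iii).} Since $T$ is real, $T^*(z)$ is the conjugate transpose of $T(z)$ at each $z\in\T$ that is not a pole. By (\ref{eq:allpass}), $T(z)$ is unitary at these points, so its entries have modulus at most one. This excludes poles on $\T$. A rational function without poles in $\Cb$ is constant. Hence $T\in\R^{r\times r}$, and (\ref{eq:allpass}) reads $T^\top T=I_r$.
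\end{proof}

\begin{Remark}
The choice of right inverses is immaterial. From $W_1=TW$ and $W=T^*W_1$ we get $T=W_1R$ and $T^*=WR_1$ for all rational right inverses $R$ of $W$ and $R_1$ of $W_1$. In Step ii) they may therefore be chosen anew for each $\alpha$. It follows that the second half of Property 2) can be replaced by the assumption that $W$ and $W_1$ have no zeroes in $\A_z$. Indeed, write $W=U\,[\,D_0\ \ 0\,]\,V$ as in (\ref{eq:SM}), with $D_0$ diagonal of size $r$. Then $V^{-1}[\,D_0^{-1}\ \ 0\,]^\top U^{-1}$ is a right inverse of $W$ which is analytic at every finite point that is not a zero. For $\alpha=\infty$, apply the same construction to $W(1/z)$.
\end{Remark}

\begin{Remark}\label{rem:ct}
The continuous-time version of Theorem~\ref{thm:main}, suggested in \cite[\S IV]{BF-uniqueness}, has the same proof. In the definitions and the statement of this section, take $G^*(s):=[G(-s)]^\top$ and $\A^*:=-\A$, and replace $\T$ by $j\R\cup\{\infty\}$. The equality $\delta_M(G^*)=\delta_M(G)$ follows as in Lemma~\ref{lem:degree}, using the substitution $s\mapsto-s$. Steps i) and ii) hold with $-\alpha$ in place of $1/\alpha$. In Step iii), the bound on the imaginary axis excludes poles on that axis and at infinity.
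\end{Remark}

\section{Conclusions}

We have derived the uniqueness theorem of Baggio and Ferrante from identity (\ref{eq:key}) and a count of linear conditions. Stochastic minimality enters at one point only: it prevents the all-pass quotient $T$ from having a pole where $W^{-R}$ and $W^*$ are both analytic. No structure theory of all-pass functions is needed. Rank-deficient spectra and singularities on the unit circle require no separate treatment, and the argument applies in continuous time as well (Remark~\ref{rem:ct}).

\end{document}
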